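# SOLVING GAMES BY DIFFERENTIAL EQUATIONS IN FINITE TIME: A PROOF BY COMPACTNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gelashvili, Tutberidze and Iordanishvili solve a symmetric matrix game in finite time by alternating a piecewise constant differential equation with the Brown–von Neumann equation. A short self-contained proof of their theorem is given. It covers every real skew-symmetric matrix, every initial strategy, and every rule that ends each Brown–von Neumann step at a finite moment when the best response is below its value at the start of that step.

*Mathematics Subject Classification.* 91A05, 90C05.

*Key words and phrases.* Symmetric matrix game, Brown–von Neumann equation, optimal mixed strategy, finite termination.

## 1. Introduction

Matrix games and linear programming have been studied together since the middle of the last century. Brown and von Neumann [1] found a differential equation whose trajectories approach the set of optimal strategies of a symmetric game as $t\to\infty$. Gelashvili, Tutberidze and Iordanishvili [2] combined it with a second equation, whose trajectories are broken lines. Their main result [2, Section 6] is that the combined trajectory arrives at an optimal strategy in finite time.

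The proof in [2], the only earlier one known to us for this algorithm, is an enumeration. It divides the strategies into cells indexed by Boolean vectors, proves that the best response is constant on every cell where the second equation is undefined, and counts cells. It quotes the decay estimate of [1], and it asserts, without a separate argument, that a broken line never returns to a cell.

Our proof needs no partition, no constancy statement and no count of cells. They are replaced by one observation: an endless run would have a limit point, and the direction towards that point would be a direction of descent at a strategy which has none. All auxiliary statements, including the decay estimate, are proved below. Neither the minimax theorem nor any result of linear programming is used.

Several ingredients are older. The algorithm belongs to [2], and the Lyapunov function of Section 2 to [1]. The linear step is a gradient projection step (see Rosen [3]). Moving until one more constraint becomes active is the usual purification procedure, which Kortanek and Zhu [4] also combined with restarts. Comparing the active constraints at an iterate with those at a limit point is familiar from work on constraint identification, such as [5]. Recently Langlois, Onwunta and Darbon [6] proved finite termination for the gradient flow of a linear program, along which no active set is repeated. That flow differs from the one studied here.

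Throughout, $A=-A^T$ is a real $n\times n$ matrix with rows $a_1,\dots,a_n$. Vectors $y=(y^1,\dots,y^n)$ are treated as columns, $\|\cdot\|$ is the Euclidean norm, and $Y$ is the simplex of mixed strategies. For $y\in Y$ put
$$
f(y)=\max_i a_iy,\qquad I(y)=\{i:\ a_iy=f(y)\},\qquad J(y)=\{j:\ y^j=0\}.
$$
As in [2], the number $f(y)$ is called the *best response*. We have $f(y)\ge y^TAy=0$. The equality $f(y)=0$ means that $Ay\le0$ and $y^TA\ge0$, that is, $y$ is optimal for both players.

## 2. The Brown–von Neumann Equation and its Decay Estimate

Let $\varphi_i(y)=\max\{0,a_iy\}$, $\varphi=(\varphi_1,\dots,\varphi_n)$ and $\Phi=\sum_i\varphi_i$. The equation of [1] is
$$
\dot y=\varphi(y)-\Phi(y)\,y. \tag{1}
$$

**Proposition 2.1.** *If $y(0)\in Y$ and $f(y(0))>0$, then the solution of* (1) *exists on $[0,\infty)$, stays in $Y$, and satisfies $f(y(t))<1/t$ for all $t>0$.*

*Proof.* The right-hand side of (1) is locally Lipschitz on $\mathbb R^n$, so there is a unique maximal solution. Put $w(t)=\exp\int_0^t\Phi(y(s))\,ds$. Then
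$$
\frac{d}{dt}(wy)=w\varphi\ge0,\qquad \frac{d}{dt}\Big(w\sum_jy^j\Big)=w\Phi=\dot w .
$$
Hence $y(t)$ stays in the compact set $Y$, and so it exists for all $t\ge0$.

The function $s\mapsto\max\{0,s\}^2$ has derivative $2\max\{0,s\}$. Since $\varphi^TA\varphi=0$ and $\varphi^TAy=\|\varphi\|^2$, we get
$$
\frac{d}{dt}\|\varphi\|^2=2\varphi^TA(\varphi-\Phi y)=-2\Phi\|\varphi\|^2 .
$$
Thus $w\|\varphi\|$ is a constant $c>0$. Now $\dot w=w\Phi\ge w\|\varphi\|=c$, so $w>ct$ and $f\le\|\varphi\|=c/w<1/t$. □

## 3. Idea of the Proof. Geometrical Interpretation

This section is only a guide to what follows. The graph of $f$ over $Y$ is a polyhedral surface. The second equation of [2] slides down the current face of this surface until it meets a smaller face. It halts on a horizontal face, possibly a vertex, and equation (1) is then used to reach a lower level.

Suppose that there were infinitely many halts. Their levels decrease, so a limit point of the halts lies strictly below each of them. But every closed face that passes near enough to a point contains that point. The face of some halt would therefore contain a lower point, and it could not be horizontal.

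## 4. The Piecewise Constant Equation. Construction of a Linear Step

For $y\in Y$ consider the linear space
$$
L(y)=\Big\{h\in\mathbb R^n:\ \sum_jh^j=0,\quad h^j=0\ \ (j\in J(y)),\quad a_ih=a_kh\ \ (i,k\in I(y))\Big\}.
$$
For $h\in L(y)$ let $\ell_y(h)$ be the common value of $a_ih$, $i\in I(y)$. In this notation, problem (5) of [2] reads
$$
\ell_y(h)\to\min,\qquad h\in L(y),\quad \|h\|=1. \tag{2}
$$

**Definition 4.1** ([2, Definition 5.3])**.** When (2) has exactly one solution, this solution is denoted by $v(y)$. In all other cases $y$ is called a *deadlock point*.

The second equation of the method is
$$
\dot y=v(y). \tag{3}
$$

**Proposition 4.2.** *A strategy $y$ is a deadlock point if and only if $\ell_y$ vanishes on $L(y)$. At all other points $\ell_y(v(y))<0$.*

*Proof.* Write $\ell_y(h)=p^Th$ with $p\in L(y)$. If $p\ne0$, then by the Cauchy–Schwarz inequality the only solution of (2) is $-p/\|p\|$, with value $-\|p\|$. If $p=0$, the solutions form the unit sphere of $L(y)$, which is empty or has at least two points. □

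The next statement contains Theorem 5.6 and Proposition 5.7 of [2].

**Proposition 4.3.** *Suppose that $y\in Y$ is not a deadlock point. Put $h=v(y)$ and $y(t)=y+th$. There is a finite $\alpha>0$ such that:*

(a) *on $[0,\alpha]$ we have $y(t)\in Y$, and $f(y(t))=f(y)+t\ell_y(h)$ strictly decreases;*

(b) *on $[0,\alpha)$ we have $v(y(t))=h$, so $y(t)$ solves* (3)*;*

(c) *$L(y(\alpha))$ is a subspace of $L(y)$ that does not contain $h$.*

*Assertions* (a) *and* (b) *also hold for negative $t$ near $0$.*

*Proof.* Consider the $2n$ affine functions of $t$
$$
y^j(t),\qquad f(y)+t\ell_y(h)-a_iy(t)\qquad(1\le i,j\le n).
$$
Those with $j\in J(y)$ or $i\in I(y)$ vanish identically, because $h\in L(y)$. The others are positive at $t=0$. At least one of them decreases, because $h\ne0$ and $\sum_jh^j=0$. Let $\alpha$ be the first positive moment at which one of these others vanishes.

On $[0,\alpha]$, and for small negative $t$, all $2n$ functions are nonnegative. Since $I(y)\neq\emptyset$ and $\ell_y(h)<0$, this gives (a). Hence the functions that vanish at such a moment $t$ are exactly those indexed by $J(y(t))$ and $I(y(t))$. Before $\alpha$ these sets do not change, so neither does problem (2), which gives (b). At $\alpha$ all old indices remain and a new one appears. Its function has negative slope, so $h$ violates the corresponding new equation of $L(y(\alpha))$. This gives (c). □

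## 5. The Algorithm. Proof of Finite Termination

Start from any $y_0\in Y$. Having reached $y_k$, the algorithm of [2] stops if $f(y_k)=0$. Otherwise it makes one of two steps.

- **Linear step.** If $y_k$ is not a deadlock point, follow the solution of (3) from Proposition 4.3 up to $y_{k+1}=y_k+\alpha v(y_k)$.
- **Brown–von Neumann step.** If $y_k$ is a deadlock point, follow (1) from $y_k$ up to any finite moment at which $f<f(y_k)$, and call the end point $y_{k+1}$. By Proposition 2.1 such moments exist, for instance $1/f(y_k)$.

Two misprints of [2] are corrected here. Its formula (2) omits the positive parts in the sum $\Phi$. Row 3 of its pseudocode prints the exit condition in place of the loop condition, and we follow the explanation given under the pseudocode.

**Theorem 5.1.** *For every real skew-symmetric $A$, every $y_0\in Y$ and every permitted choice of the ends of the Brown–von Neumann steps, the algorithm stops after finitely many steps. Its trajectory stays in $Y$ and reaches an optimal mixed strategy in finite time.*

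*Proof.* Every step stays in $Y$, takes finite time, and gives $f(y_{k+1})<f(y_k)$. Suppose that there are infinitely many steps. A linear step lowers $\dim L$ by Proposition 4.3(c), so infinitely many $y_k$ are deadlock points. A subsequence of these converges to some $z\in Y$, and $f(z)<f(y_k)$ for all $k$.

Those of the strict inequalities $a_iz<f(z)$ and $z^j>0$ that hold at $z$ persist near $z$. So a term $y$ far enough along the subsequence satisfies
$$
I(y)\subseteq I(z),\qquad J(y)\subseteq J(z). \tag{4}
$$
For $h=z-y$ it follows that
$$
\sum_jh^j=0,\qquad h^j=0\ \ (j\in J(y)),\qquad a_ih=f(z)-f(y)\ \ (i\in I(y)). \tag{5}
$$
Thus $h\in L(y)$ and $\ell_y(h)=f(z)-f(y)<0$. By Proposition 4.2, $y$ is not a deadlock point, a contradiction. □

The enumeration of [2] was not needed, but it too can be read off from (5). It then gives bounds that do not depend on the initial strategy.

**Corollary 5.2.** *At deadlock points $f$ takes only finitely many positive values $c_1,\dots,c_N$, where $N<4^n$. The algorithm makes at most $N$ Brown–von Neumann steps and at most $(n-1)(N+1)$ linear steps. If each Brown–von Neumann step from $y_k$ lasts at most $1/f(y_k)$, the total time is at most*
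$$
\sqrt2\,(n-1)(N+1)+\sum_{m=1}^N\frac1{c_m}.
$$

*Proof.* Two deadlock points $y,z$ with the same pair $(I,J)$ satisfy (4), and hence (5). So $f(y)=f(z)$ by Proposition 4.2. There are fewer than $4^n$ such pairs. Since $f(y_k)$ strictly decreases, at most one Brown–von Neumann step starts at each level $c_m$. Since $\dim L\le n-1$, at most $n-1$ linear steps occur in succession. Each has unit speed and so lasts at most $\operatorname{diam}Y\le\sqrt2$. □

## 6. A Test Example

Take the game "rock–paper–scissors":
$$
A=\begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix},\qquad y_0=(1,0,0).
$$
Its only optimal strategy is $z=(\frac13,\frac13,\frac13)$.

Here $f(y_0)=1$ and $L(y_0)=\{0\}$, so $y_0$ is a deadlock point. On $[0,1]$ the solution of (1) is $(1,0,t)/(1+t)$, and stopping at $t=1$ gives $y_1=(\frac12,0,\frac12)$. A linear step in the direction $(-1,0,1)/\sqrt2$ leads to the deadlock point $y_2=(\frac13,0,\frac23)$, where $f=\frac13$. A Brown–von Neumann step of duration $3$ then gives $f(y_3)<\frac13$.

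On the side $y^2=0$ of $Y$ we have $f(y)\ge\max\{y^1,1-2y^1\}\ge\frac13$, and by symmetry $f\ge\frac13$ on the whole boundary. Hence $J(y_k)=\emptyset$ for $k\ge3$. Since $I(z)=\{1,2,3\}$, the inclusions (4) hold for each such $y_k$, and (5) shows that it is not a deadlock point unless it equals $z$. At most two more linear steps therefore end exactly at $z$.
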